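# The weight of the black ball in the urn scheme for Gibbs-type priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictive probabilities of a Gibbs-type prior are generated by a Pólya-like urn in which a black ball stands for the unseen species and receives an increment of weight after each draw. The sufficientness postulates of Regazzini and Zabell describe when these increments vanish. We study their sign and their size. For priors of index $\alpha\in(0,1)$ with infinitely many species, we show that the increment after a black draw is always positive. The increment after a colored draw is nonnegative in every state if and only if the $\alpha$-diversity is constant or the function tilting the stable density is log-concave on the logarithmic scale. It is nonpositive in every state if and only if that function is log-convex on the same scale. For the same priors, the increments at successive black draws, divided by $\alpha$, almost surely have logarithmic mean $d$ and logarithmic variance $d(1-d)$ whenever the law of the diversity has local dimension $d$ at its realized value. We also determine the sign of the increment after a colored draw for nondegenerate priors of index $\alpha\le0$.

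*Key words and phrases:* Bayesian nonparametrics, discovery probability, Gibbs-type species sampling models, local dimension, log-concavity, Pólya-like urn scheme, sufficientness postulate.

## 1. INTRODUCTION

A species sampling model is a discrete random probability measure $P$ whose atoms are drawn independently from a nonatomic distribution, and independently of its weights. A sample of size $n$ from $P$ displays $K_n=k$ species, with frequencies $n_1,\dots,n_k$. The law of the sampled partition is determined by the probability $g$ that the next observation is a new species and by the probabilities $f_i$ that it belongs to the $i$-th species.

A sufficientness postulate, in the tradition of Johnson [13], selects a prior by prescribing the features of the sample on which these probabilities may depend. Regazzini [20] and Lo [17] obtained the Dirichlet process from the forms $g(n)$ and $f(n,n_i)$. Zabell [22] obtained the two parameter Poisson-Dirichlet process from $g(n,k)$ and $f(n,n_i)$. Bacallado et al. [2] showed that $g(n,k)$ and $f(n,k,n_i)$ lead to the Gibbs-type priors of Gnedin and Pitman [9].

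Each of these priors comes with an urn containing colored balls, for the observed species, and a black ball that produces new colors. In the urn of Hoppe [12], which corresponds to the Dirichlet process, the black weight never changes. In Zabell's urn it increases by $\alpha$ whenever black is drawn. In the urn constructed in [2] for a general Gibbs-type prior, it changes by an amount $B^*$ after a black draw and by an amount $\tilde B$ after a colored draw. Propositions 2–4 of [2] identify the priors for which one or both increments vanish identically.

Both increments are defined as differences, and nothing in the construction makes them nonnegative. This raises two questions. For which priors is the scheme an urn in the ordinary sense, with weight added and never taken away? And how heavy is the ball that replaces Zabell's ball of weight $\alpha$? The first question asks for one-sided sufficientness postulates. Indeed, $B^*\ge0$ means that $g$ is nondecreasing in $k$, and $\tilde B\ge0$ means the same for $f$.

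We answer both questions under the nondegeneracy conventions of Section 2, the second for $\alpha\in(0,1)$. Table 1 summarizes the answer to the first. Within the class of index $\alpha\in(0,1)$, the two parameter Poisson-Dirichlet family turns out to be the intersection of two infinite-dimensional families, defined by log-concavity and by log-convexity. The answer to the second question involves the fine structure of the prior. On logarithmic average, the weight added at a discovery is $\alpha$ times the local dimension of the law of the $\alpha$-diversity, whenever that dimension exists.

TABLE 1
*Increments of the black weight, under the conventions of Section 2. DP is the Dirichlet process and 2PD the two parameter Poisson-Dirichlet process. Concave and convex types are defined in Section 3. The displayed inequalities hold in every state.*

| INDEX | PRIOR | $B^*$ | $\tilde B$ |
|---|---|---|---|
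| $\alpha<0$ | any | see Proposition 3 | $<0$ |
| $\alpha=0$ | DP | $0$ | $0$ |
| $\alpha=0$ | not DP | $>0$ | $<0$ |
| $0<\alpha<1$ | concave type, not 2PD | in $(0,\alpha)$ | $>0$ |
| $0<\alpha<1$ | 2PD | $\alpha$ | $0$ |
| $0<\alpha<1$ | convex type, not 2PD | $>\alpha$ | $<0$ |
| $0<\alpha<1$ | neither type | $>0$ | takes both signs |

Besides [2], the closest earlier work is that of Arbel and Favaro [1]. For smooth tilting functions they approximate the predictive probabilities, in large samples, by those of a two parameter Poisson-Dirichlet process with a data-dependent parameter. Our sign results hold at every sample size, and none of our results requires smoothness. De Blasi et al. [6] associate the sign of $\alpha$ with the monotonicity of $g$ in $k$, and illustrate this with the two parameter family. We prove the association for $\alpha\in(0,1)$ and find exactly when it holds for $\alpha<0$. Other monotonicity questions are treated by Lee and Sang [16], who vary the block sizes at fixed $k$, and by Camerlenghi et al. [5], who vary the number of singletons in a contaminated model.

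The link between estimation error and dimension comes from information theory. Wu and Verdú [21] established it, in expectation, for observations with Gaussian noise, using the identity of Guo et al. [10]. We use their idea in an almost sure form.

Section 2 recalls Gibbs-type priors and their urn. Section 3 concerns the sign of the increments and Section 4 their size. Section 5 lists some open questions. Complete proofs are in the supplementary material that follows it.

## 2. A BRIEF REVIEW OF GIBBS-TYPE PRIORS AND THEIR URN

A species sampling model is of Gibbs type with index $\alpha<1$ if

$$
g(n,k)=\frac{V_{n+1,k+1}}{V_{n,k}},\qquad f(n,k,n_i)=(n_i-\alpha)\frac{V_{n+1,k}}{V_{n,k}},
$$

where $V_{1,1}=1$ and

$$
V_{n,k}=(n-\alpha k)V_{n+1,k}+V_{n+1,k+1}. \tag{1}
$$

A *state* is a pair $(n,k)$ with $1\le k\le n$. Two conventions are in force throughout.

- Every $V_{n,k}$ is positive. This is assumption A1) of [2].
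- If $\alpha\ge0$, then $P$ has infinitely many species almost surely. This only excludes a mixture component with a single species.

We use the following description, due to Gnedin and Pitman [9] and Pitman [18, 19]. If $\alpha<0$, the weights of $P$ are symmetric Dirichlet with parameter $|\alpha|$ on a random number $M$ of species, and the first convention says that $M$ is unbounded. If $\alpha=0$, then $P$ is a Dirichlet process with random total mass.

If $\alpha\in(0,1)$, let $f_\alpha$ be the density with Laplace transform $e^{-z^\alpha}$, and put

$$
F_\nu(t)=\frac1{\Gamma(\nu)}\int_0^t(t-y)^{\nu-1}f_\alpha(y)\,dy,\qquad \nu>0 .
$$

Then

$$
V_{n,k}=\mathbb E\left[\frac{\alpha^k\,T^{-n}F_{n-\alpha k}(T)}{f_\alpha(T)}\right] \tag{2}
$$

for a random variable $T$, which may have any law on $(0,\infty)$. Conditionally on $T$ the prior is again of Gibbs type, and

$$
K_n/n^\alpha\to S:=T^{-\alpha}\quad\text{almost surely}. \tag{3}
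$$

The limit $S$ is the $\alpha$-diversity, and we denote its law by $\mu$. See Ho et al. [11] for the use of fractional integrals in this setting.

When $T$ has a density we write it as $hf_\alpha$ and call $h$ the tilting function. The two parameter Poisson-Dirichlet process has $h(t)\propto t^{-\theta}$ with $\theta>-\alpha$. The normalized generalized Gamma process has $h(t)\propto e^{-\beta t}$.

The weights in the urn of [2] are defined up to a common factor. We choose it so that a new color enters with weight $1-\alpha$ and gains weight $1$ each time it is drawn. In state $(n,k)$ the colored balls then have total weight $n-\alpha k$, and the black weight is

$$
b(n,k)=\frac{V_{n+1,k+1}}{V_{n+1,k}} .
$$

Formulae (18) and (20) of [2] become

$$
B^*(n,k)=b(n+1,k+1)-b(n,k),\qquad \tilde B(n,k)=b(n+1,k)-b(n,k).
$$

We start the urn in state $(1,1)$, since the black weight before the first draw is arbitrary.

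## 3. ONE-SIDED SUFFICIENTNESS POSTULATES

Put $\theta(n,k)=b(n,k)-\alpha k$. By (1), the predictive probabilities take Zabell's form with a state-dependent parameter:

$$
g(n,k)=\frac{\theta(n,k)+\alpha k}{\theta(n,k)+n},\qquad f(n,k,n_i)=\frac{n_i-\alpha}{\theta(n,k)+n}. \tag{4}
$$

Write $g^+=g(n+1,k)$, which lies in $(0,1)$. The recursion (1) gives

$$
b(n,k)=g^+\{n+1-\alpha(k+1)+b(n+1,k+1)\},\qquad (1-g^+)\,b(n+1,k)=g^+(n+1-\alpha k).
$$

Combining these two identities, we obtain

$$
\theta(n,k)=(1-g^+)\,\theta(n+1,k)+g^+\,\theta(n+1,k+1). \tag{5}
$$

Consequently, with $\delta(n,k)=\theta(n+1,k+1)-\theta(n+1,k)$,

$$
B^*(n,k)=\alpha+(1-g^+)\,\delta(n,k),\qquad \tilde B(n,k)=-g^+\,\delta(n,k). \tag{6}
$$

Thus the three inequalities

$$
\tilde B(n,k)\ge0,\qquad B^*(n,k)\le\alpha,\qquad f(n+1,k+1,\cdot)\ge f(n+1,k,\cdot)
$$

are equivalent. Directly from the definitions, we also have

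$$
1+\frac{B^*(n,k)}{b(n,k)}=\frac{g(n+1,k+1)}{g(n+1,k)} . \tag{7}
$$

Our first result says that, with infinitely many species, a richer sample never makes a discovery less likely.

**PROPOSITION 1.** *Let $P$ be a Gibbs-type prior of index $\alpha\in[0,1)$ with infinitely many species. Unless $P$ is a Dirichlet process, $B^*(n,k)>0$ in every state. Equivalently, $g(n,k)$ is strictly increasing in $k$ for every $n$.*

Proposition 4 of [2] characterizes the Dirichlet process by the vanishing of $B^*$ in all states. For $\alpha\ge0$, Proposition 1 shows that the inequality $B^*\le0$ in a single state is enough.

The other increment can have either sign. Let $\alpha\in(0,1)$.

- We say that $P$ is of *concave type* if $T$ is constant, or if $T$ has a density and $y\mapsto h(e^y)$ has a log-concave version. This version may vanish outside an interval.
- We say that $P$ is of *convex type* if $T$ has a density and $y\mapsto h(e^y)$ has a version that is finite, positive and log-convex on $\mathbb R$.

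The priors of both types are exactly the two parameter Poisson-Dirichlet processes.

**PROPOSITION 2.** *Let $P$ be a Gibbs-type prior of index $\alpha\in(0,1)$ with infinitely many species. The following are equivalent:*

*i) $\tilde B(n,k)\ge0$ in every state;*

*ii) for infinitely many $n$, $\tilde B(n,k)\ge0$ for all $k\le n$;*

*iii) $P$ is of concave type.*

*The same equivalence holds with $\tilde B\le0$ and convex type. If $P$ is of either type and $\tilde B$ vanishes in one state, then $P$ is a two parameter Poisson-Dirichlet process.*

No regularity of the law of $T$ is assumed in i) or ii). The existence of a density, when $T$ is not constant, is part of the conclusion. The proof has three steps:

i) showing that the posterior laws of $S$ increase with $k$ in the likelihood ratio order;

ii) integrating by parts to express $\theta(n,k)$ through the derivative of $h$, which gives sufficiency;

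iii) comparing $P$ with power tilts of the stable law as $n\to\infty$, which gives necessity.

For a positive $h$ of either type, the second step yields the exact formula

$$
\theta(n,k)=\mathbb E\left[-\frac{T\,h'(T)}{h(T)}\,\Big|\,K_{n+1}=k\right].
$$

The function $-th'(t)/h(t)$ is the one that appears in the approximation of Arbel and Favaro [1].

Two common priors fall on opposite sides. The normalized generalized Gamma process with $\beta>0$ is of concave type, so its black ball gains weight at every draw. A two parameter Poisson-Dirichlet process with a nondegenerate hyperprior on $\theta$ is of convex type, because mixtures of log-convex functions are log-convex. Its black ball loses weight at every colored draw.

The remaining indices are covered by the next result. A nonnegative sequence $w$ is called log-concave if it has no internal zeros and $w(m+1)^2\ge w(m)w(m+2)$ for all $m$.

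**PROPOSITION 3.** *Let $P$ be a Gibbs-type prior of index $\alpha\le0$ satisfying the conventions of Section 2.*

*i) Unless $P$ is a Dirichlet process, $\tilde B(n,k)<0$ in every state.*

*ii) If $\alpha<0$, then $B^*(n,k)\le0$ in every state if and only if the sequence $w(m)=\Pr[M=m]\,m!\,\Gamma(|\alpha|m)$, $m\ge1$, is log-concave.*

The condition in ii) is restrictive. It fails when $M$ is Poisson conditioned to be positive, so a negative index does not by itself make $g$ decreasing in $k$.

Propositions 1–3 answer our first question. Under the conventions of Section 2, *the urn never loses weight if and only if $P$ is a Dirichlet process or a prior of concave type with index $\alpha\in(0,1)$.*

## 4. THE SIZE OF THE INCREMENTS AND THE DIMENSION OF THE DIVERSITY

We now follow a single run of the urn. For $j\ge2$, let $\Delta_j$ be the black weight added when the $j$-th color enters. Thus $\Delta_j=B^*(n,j-1)$ if $K_n=j-1$ and $K_{n+1}=j$. In Zabell's urn, $\Delta_j=\alpha$ for all $j$.

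**PROPOSITION 4.** *Let $P$ be a Gibbs-type prior of index $\alpha\in(0,1)$ whose diversity $S$ has an arbitrary law $\mu$ on $(0,\infty)$. Then, for both $p=1$ and $p=2$, almost surely as $K\to\infty$,*

$$
\sum_{j=2}^{K}\frac1j\left(\frac{\Delta_j}{\alpha}\right)^p=-2\log\mu\big([S-K^{-1/2},\,S+K^{-1/2}]\big)+o(\log K). \tag{8}
$$

*In particular, almost surely on the event that the local dimension*

$$
d=\lim_{r\downarrow0}\frac{\log\mu([S-r,S+r])}{\log r}
$$

*exists,*

$$
\frac1{\log K}\sum_{j=2}^K\frac1j\,\frac{\Delta_j}{\alpha}\to d,\qquad \frac1{\log K}\sum_{j=2}^K\frac1j\left(\frac{\Delta_j}{\alpha}-d\right)^2\to d(1-d). \tag{9}
$$

There are three typical regimes.

- If $T$ has a density, however irregular, then $d=1$. Hence $\Delta_j\to\alpha$ in logarithmic density, and Zabell's rule is recovered in the long run.
- If $S$ falls on an atom of $\mu$, then $d=0$, and $\Delta_j\to0$ in logarithmic density.
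- Every $d\in(0,1)$ is attained by a self-similar Cantor measure. In that case the increments keep fluctuating, with the logarithmic mean and variance of $\alpha$ times a Bernoulli variable of parameter $d$.

For any $\mu$, comparing $p=1$ and $p=2$ in (8) shows that, almost surely, the only possible limits of $\Delta_j$ are Hoppe's value $0$ and Zabell's value $\alpha$.

The proof also shows that $b(n,K_n)\sim\alpha K_n$ almost surely. So the total black weight is insensitive to $\mu$ at first order, and the dimension appears only in the way this weight is accumulated. By (7), the ratio $\Delta_j/\alpha$ is asymptotically the elasticity of the discovery probability with respect to the number of observed species. Proposition 4 therefore quantifies the dependence on $k$ that Regazzini's postulate forbids.

The main steps of the proof are:

i) showing that $B^*$ is asymptotically a rescaled posterior variance of $S$;

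ii) showing that this variance is the rate at which the relative entropy of the posterior grows;

iii) comparing that entropy with the prior mass of a small interval around $S$;

iv) studying the evolution of the variance itself, which gives the case $p=2$.

In the light of the first step, the bound $B^*\le\alpha$ for priors of concave type is an analogue of the variance inequality of Brascamp and Lieb [4].

## 5. DISCUSSION

The equalities in Regazzini's and Zabell's postulates relax in different ways. With infinitely many species, the first is the boundary case of an inequality that every Gibbs-type prior satisfies. For $\alpha\in(0,1)$, the second separates two large families, and each is characterized by a qualitative judgement about prediction. The judgement is whether, at a given sample size, seeing more species should make a species of given frequency more likely or less likely to recur.

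Several questions remain. For $\alpha<0$ we have not characterized the priors with $B^*\ge0$ in every state. Proposition 4 identifies two moments of the increments, and we do not know which features of $\mu$ govern the higher ones. Finally, in the hierarchical models discussed in [2], our results apply to the latent clusters of a Gibbs-type layer. Corresponding statements about the observed species would require averaging over those clusters.

## SUPPLEMENTARY MATERIAL

Whenever a state $(n,k)$ is under discussion, we write $\nu=n-\alpha k$.

### S1. Priors with constant diversity

Let $\alpha\in(0,1)$. The Wright function

$$
W_\nu(s)=\sum_{j\ge0}\frac{(-s)^j}{j!\,\Gamma(\nu-\alpha j)}
$$

is entire. It is classical that $F_\nu(t)=t^{\nu-1}W_\nu(t^{-\alpha})$ and $f_\alpha(t)=t^{-1}W_0(t^{-\alpha})$; see Ferreira and Simon [8]. In particular, $W_\nu>0$ on $[0,\infty)$ for $\nu>0$. Comparing coefficients gives

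$$
W_\nu'=-W_{\nu-\alpha},\qquad W_\nu(s)=\nu W_{\nu+1}(s)+\alpha sW_{\nu+1-\alpha}(s). \tag{10}
$$

We work with $X=\log S$ and denote its law by $\pi$. For $h\equiv1$ this law is $\pi^0(dx)=e^xW_{1-\alpha}(e^x)\,dx$. By (2) and (10), $V_{n,k}=\int v_{n,k}\,d\pi$, where

$$
v_{n,k}(x)=\alpha^{k-1}\,\frac{e^{kx}\,W_\nu(e^x)}{e^x\,W_{1-\alpha}(e^x)} . \tag{11}
$$

A subscript $x$ refers to the prior with $X\equiv x$. Given $n$ draws ending in state $(n,k)$, the posterior law of $X$ is $\pi_{n,k}=v_{n,k}\pi/V_{n,k}$. We write $\mathbb E_{n,k}$ and $\mathrm{Var}_{n,k}$ for its moments.

For $\nu>\alpha$, define

$$
\lambda_\nu(x)=\frac{e^xW_{\nu-\alpha}(e^x)}{W_\nu(e^x)}=-\frac{d}{dx}\log W_\nu(e^x).
$$

Then $v_{n,k+1}=\alpha\lambda_\nu v_{n,k}$ for $k<n$, and

$$
b_x(n,k)=\alpha\lambda_{\nu+1}(x),\qquad g_x(n,k)=\frac{\alpha\lambda_{\nu+1}(x)}{\nu+\alpha\lambda_{\nu+1}(x)} . \tag{12}
$$

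For the mixture, $g(n,k)=\mathbb E_{n,k}[g_X(n,k)]$ and $b(n,k)=\mathbb E_{n+1,k}[b_X(n,k)]$.

**LEMMA 1.**

*a) For $1\le k<n$, the function $\lambda_{n-\alpha k}$ is strictly increasing.*

*b) For each $x$, the map $\nu\mapsto\lambda_\nu(x)$ is nondecreasing on $(3,\infty)$.*

*c) As $\nu\to\infty$, uniformly for $x$ in compact sets,*

$$
\lambda_\nu(x)\sim\nu^\alpha e^x,\qquad \lambda_\nu'(x)\sim\nu^\alpha e^x,\qquad \lambda_\nu(x)-\lambda_{\nu-\alpha}(x)=O(\nu^{\alpha-1}).
$$

The monotonicity in a) also follows from the multiplicative strong unimodality proved in [8]. We give a short argument based on the reversed chain of [9] and on the composition rule for totally positive kernels (Karlin [14]).

*Proof.* a) The reversed chain $K_N,K_{N-1},\dots$ is Markov, and its transition matrices are the same for all Gibbs-type priors of index $\alpha$. These matrices are nonnegative and bidiagonal, so their $2\times2$ minors are nonnegative. By the Cauchy–Binet formula, the same holds for $Q(l,k)=\Pr[K_n=k\mid K_N=l]$.

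Let $x<y$, and let $K_N$ and $K_N'$ be independent, with their laws under $\Pr_x$ and $\Pr_y$ respectively. Then

$$
\begin{aligned}
&\Pr{}_x[K_n=k]\Pr{}_y[K_n=k+1]-\Pr{}_x[K_n=k+1]\Pr{}_y[K_n=k]\\
&\quad=\mathbb E\big[Q(K_N,k)Q(K'_N,k+1)-Q(K_N,k+1)Q(K'_N,k)\big]\ \ge\ -\Pr[K_N>K'_N].
\end{aligned}
$$

The last term tends to $0$ as $N\to\infty$, by (3). Thus $\alpha\lambda_\nu=v_{n,k+1}/v_{n,k}$ is nondecreasing. It is positive and analytic, and it tends to $0$ at $-\infty$, so it is strictly increasing.

b) By (10),

$$
\frac{F_{2-\alpha}'(t)}{F_{2-\alpha}(t)}=\frac{F_{1-\alpha}(t)}{F_{2-\alpha}(t)}=\frac{1-\alpha+\alpha\lambda_{2-\alpha}(-\alpha\log t)}{t}.
$$

This decreases in $t$ by a), so $F_{2-\alpha}$ is log-concave.

We use the following theorem of Karlin et al. [15] and Borell [3]. If $\varphi\ge0$ is integrable and log-concave on $(0,\infty)$, then $p\mapsto\Gamma(p)^{-1}\int_0^\infty y^{p-1}\varphi(y)\,dy$ is log-concave on $(1,\infty)$.

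For $\varphi(y)=F_{2-\alpha}(t-y)\mathbf 1\{y<t\}$, this function of $p$ is $F_{2-\alpha+p}(t)$. Hence $\nu\mapsto W_\nu(s)$ is log-concave on $(3-\alpha,\infty)$, which gives b).

c) From the definition of $\lambda_\nu$,

$$
\lambda_\nu'=\lambda_\nu\,(1+\lambda_\nu-\lambda_{\nu-\alpha}). \tag{13}
$$

By b), it follows that $-\log W_\nu(e^x)$ is convex in $x$ for large $\nu$.

Let $T_\alpha$ have density $f_\alpha$, and let $s=t^{-\alpha}$. Then $\Gamma(\nu)W_\nu(s)=\mathbb E[(1-T_\alpha/t)_+^{\nu-1}]$. Given $\varepsilon>0$, choose $y_0>0$ such that $1-y\ge e^{-(1+\varepsilon)y}$ on $[0,y_0]$. Using also $1-y\le e^{-y}$, we get

$$
e^{-s(1+\varepsilon)^\alpha(\nu-1)^\alpha}-e^{-y_0(\nu-1)}\le\Gamma(\nu)W_\nu(s)\le e^{-s(\nu-1)^\alpha}.
$$

The convex functions $-\nu^{-\alpha}\log\{\Gamma(\nu)W_\nu(e^x)\}$ therefore converge to $e^x$. Their derivatives $\nu^{-\alpha}\lambda_\nu$ then converge to $e^x$ locally uniformly.

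Put $D=\lambda_{\nu+1}-\lambda_{\nu+1-\alpha}$. Applying (10) to the numerator and the denominator of $\lambda_\nu$ gives

$$
\lambda_{\nu+1}-\lambda_\nu=\frac{\alpha\lambda_{\nu+1}(1+D)}{\nu+\alpha\lambda_{\nu+1}} .
$$

By b), $0\le D\le\lambda_{\nu+1}-\lambda_\nu$ for $\nu>3$. Hence $D\le\alpha\lambda_{\nu+1}/\nu=O(\nu^{\alpha-1})$. The estimate of $\lambda'_\nu$ now follows from (13). $\square$

### S2. Proofs of Propositions 1, 2 and 3

*Proof of Proposition 3.* i) Let $\Theta$ be the random total mass if $\alpha=0$, and let $\Theta=|\alpha|M$ if $\alpha<0$. Given $\Theta$, the ratio of the weights with indices $(n,k+1)$ and $(n,k)$ is $\Theta+\alpha k$. With the same notation for posterior moments as above, it follows that $\theta(n,k)=\mathbb E_{n+1,k}[\Theta]$ and

$$
\delta(n,k)=\frac{\mathrm{Var}_{n+2,k}(\Theta)}{b(n+1,k)} . \tag{14}
$$

For $\alpha=0$ the posterior is equivalent to the prior, so the variance vanishes only for the Dirichlet process. For $\alpha<0$ the variance is positive, because $M$ is unbounded. The claim follows from (6).

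ii) Put $a=|\alpha|$. Then

$$
V_{n,k}=a^k\sum_{j\ge0}\frac{w(k+j)}{j!\,\Gamma(n+ak+aj)} .
$$

So $b(n,k)/a$ is the mean of $j$ under the law proportional to $w(k+j)/\{j!\,\Gamma(n+1+ak+aj)\}$. Passing from $(n,k)$ to $(n+1,k+1)$ multiplies these weights by

$$
\frac{w(k+j+1)}{w(k+j)}\cdot\frac{\Gamma(n+1+ak+aj)}{\Gamma(n+2+a+ak+aj)} .
$$

If $w$ is log-concave, this factor is nonincreasing in $j$ on the union of the two supports, the value $+\infty$ being allowed. The mean cannot increase, so $B^*\le0$.

Conversely, suppose that $B^*\le0$ in every state. By dominated convergence, $a^{-k}\Gamma(n+ak)V_{n,k}\to w(k)$ as $n\to\infty$. If $w(k)>0$, it follows that

$$
n^ab(n,k)\to a\,w(k+1)/w(k).
$$

If we also had $w(k+1)=0$, then $b(n+1,k+1)\ge a$ while $b(n,k)\to0$, a contradiction. So $w$ has no internal zeros. Letting $n\to\infty$ in $n^ab(n+1,k+1)\le n^ab(n,k)$ gives log-concavity. $\square$

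*Proof of Proposition 1.* For $\alpha=0$, use (6) and (14). Now let $\alpha\in(0,1)$, and suppose first that $n(1-\alpha)>2$. By (12) and Lemma 1b),

$$
B^*_x(n,k)=\alpha(\lambda_{\nu+2-\alpha}-\lambda_{\nu+1})(x)\ge0 .
$$

By (7), $g_x(n+1,k+1)\ge g_x(n+1,k)$. By Lemma 1a), both $g_x(n+1,k)$ and $d\pi_{n+1,k+1}/d\pi_{n+1,k}$ increase with $x$. Therefore

$$
g(n+1,k+1)\ge\mathbb E_{n+1,k+1}[g_X(n+1,k)]\ge\mathbb E_{n+1,k}[g_X(n+1,k)]=g(n+1,k).
$$

Thus $g(n,\cdot)$ is nondecreasing for all large $n$.

In every state, (1) gives

$$
\frac{g(n,k)}{1-g(n,k)}=\Big(1+\frac{1-\alpha}{n-\alpha k}\Big)\frac{g(n+1,k)}{1-g(n+1,k+1)} .
$$

The first factor on the right is strictly increasing in $k$. So if $g(n+1,\cdot)$ is nondecreasing, then $g(n,\cdot)$ is strictly increasing. Backward induction and (7) complete the proof. $\square$

*Proof of Proposition 2.* By (6), $\tilde B(n,\cdot)\ge0$ if and only if the row $\theta(n+1,\cdot)$ is nonincreasing, and similarly for the opposite sign. By (5), weak or strict monotonicity of a row passes to the preceding row. Hence i) and ii) are equivalent, for both signs.

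*Sufficiency and strictness.* Suppose first that $T$ is constant. By (12) and Lemma 1b), $b(n,\cdot)$ is nonincreasing for large $n$. So $\theta(n,\cdot)$ is strictly decreasing for large $n$, and hence for all $n$.

Otherwise $\pi=H\pi^0$, where $H(x)=h(e^{-x/\alpha})$ is log-concave or log-convex. In both cases $H$ is locally of bounded variation and monotone near each of $\pm\infty$. Put $q_{n,k}(x)=e^{kx}W_{\nu+1}(e^x)$. Then

$$
V_{n+1,k}=\alpha^{k-1}\!\int q_{n,k}H\,dx,\qquad V_{n+1,k+1}=\alpha^{k}\!\int\lambda_{\nu+1}q_{n,k}H\,dx,\qquad q'_{n,k}=(k-\lambda_{\nu+1})q_{n,k}.
$$

Both $q_{n,k}H$ and $q'_{n,k}H$ are integrable. Integrate by parts between points tending to $\pm\infty$ along which $q_{n,k}H\to0$. This gives

$$
\int q_{n,k}\,dH=\frac{\theta(n,k)}{\alpha}\int q_{n,k}H\,dx . \tag{15}
$$

The left side converges absolutely, because $dH$ has constant sign near each end.

Fix $k<n$, let $c=\theta(n,k)/\alpha$, and consider the signed measure

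$$
\sigma=q_{n,k}\,(dH-cH\,dx)=q_{n,k}\,e^{cx}\,d(e^{-cx}H).
$$

By (15), it has total mass zero. Since $q_{n,k+1}=\lambda_{\nu+1}q_{n,k}$, a second application of (15) gives

$$
\int\lambda_{\nu+1}\,d\sigma=\frac{\theta(n,k+1)-\theta(n,k)}{\alpha}\int q_{n,k+1}H\,dx .
$$

If $\sigma=0$, then $H\propto e^{cx}$ and $P$ is a two parameter Poisson-Dirichlet process, for which $\tilde B\equiv0$.

Suppose that $\sigma\ne0$. If $H$ is log-concave, then $e^{-cx}H$ is unimodal. As $\sigma$ has mass zero, it is nonnegative to the left and nonpositive to the right of some finite $x_0$. By Lemma 1a),

$$
\int\lambda_{\nu+1}\,d\sigma=\int\{\lambda_{\nu+1}-\lambda_{\nu+1}(x_0)\}\,d\sigma<0 .
$$

If $H$ is log-convex, the signs are reversed. This proves sufficiency and the last assertion of the proposition.

*Necessity.* Suppose that every row of $\theta$ is nonincreasing. The prior with $h\equiv1$ has weights $V^0_{n,k}=\alpha^{k-1}\Gamma(k)/\Gamma(n)$, and we write $\mathbb E^0$ for expectation under it. For $c\in\mathbb R$ and $k>-c$, put

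$$
u(k)=\frac{V_{n,k}}{V^0_{n,k}}\,\frac{\Gamma(k)}{\Gamma(k+c)},\qquad\text{so that}\qquad \frac{u(k+1)}{u(k)}=\frac{k+\theta(n-1,k)/\alpha}{k+c}.
$$

The sequence $u$ is therefore unimodal.

Let $A$ be a nondegenerate compact interval whose endpoints are not atoms of $\pi$, and let $E_n=\{\log(K_n/n^\alpha)\in A\}$. For large $n$, the ratio

$$
\frac{\Pr[E_n]}{\mathbb E^0[\Gamma(K_n+c)/\Gamma(K_n);E_n]}
$$

is a weighted average of $u(k)$ over the corresponding values of $k$. By (3), after multiplication by $n^{\alpha c}$ it converges to

$$
\rho_c(A)=\pi(A)\Big/\int_Ae^{cx}\,\pi^0(dx).
$$

Take three such intervals $A_1<A_2<A_3$. By unimodality, each value of $u$ on the middle range dominates all its values on one of the two outer ranges. Hence

$$
\rho_c(A_2)\ge\min\{\rho_c(A_1),\rho_c(A_3)\}. \tag{16}
$$

By the differentiation theorem for measures, the limit

$$
H(x)=\lim_{r\downarrow0}\frac{\pi([x-r,x+r])}{\pi^0([x-r,x+r])}\in[0,\infty]
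$$

exists on a set $E$ of full measure for $\pi+\pi^0$. It is finite $\pi^0$-almost everywhere and positive $\pi$-almost everywhere. It is infinite almost everywhere for the singular part of $\pi$. For $x_1<x_2<x_3$ in $E$, (16) gives

$$
H(x_2)\ge\min\big\{H(x_1)e^{c(x_2-x_1)},\,H(x_3)e^{-c(x_3-x_2)}\big\}\qquad\text{for all }c\in\mathbb R. \tag{17}
$$

If $H$ were infinite at one point of $E$ and positive at another, letting $c\to\pm\infty$ in (17) would make it infinite at every point of $E$ between them. This is impossible. So either $\pi$ is a point mass, or $H$ is finite on $E$ and $\pi=H\pi^0$.

In the second case, when $H(x_1)$ and $H(x_3)$ are positive, choose $c$ to equate the two terms in (17). This gives

$$
H(x_2)\ge H(x_1)^\kappa H(x_3)^{1-\kappa},\qquad \kappa=\frac{x_3-x_2}{x_3-x_1},
$$

and the inequality is trivial otherwise. As $E$ has full Lebesgue measure, $H$ has a log-concave version.

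If every row of $\theta$ is nondecreasing, the same argument gives (16) and (17) with "$\le\max$" in place of "$\ge\min$". Fixing $A_1$ and $A_3$ far apart shows that $\pi=H\pi^0$ with $H$ locally bounded. If $H$ vanished at one point of $E$, letting $c\to\pm\infty$ would make it vanish on all of $E$. So $H>0$ on $E$, and equating the two terms shows that $\log H$ is convex on $E$. It therefore extends to a finite convex function on $\mathbb R$. $\square$

### S3. Proof of Proposition 4

In Steps 1–6 we assume that $\pi$ has compact support. Let $J$ be a compact interval containing all points within distance $1$ of the support. The constants $c,C>0$ depend only on $\alpha$, on $J$ and on the order of the moment considered. Estimates hold for $n$ larger than a fixed $n_0$, and sums start from $n_0$.

Let $\mathcal F_n=\sigma(K_1,\dots,K_n)$, $\pi_n=\pi_{n,K_n}$ and $r_n=n^{-\alpha/2}$. We repeatedly use two standard facts.

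- A martingale whose $n$-th increment has second moment $O(1/n)$ is almost surely $o(\log n)$. This follows from $\sum1/(n\log^2n)<\infty$ and Kronecker's lemma.
- A sequence of random variables indexed by $j$ and bounded in $L^2$ is almost surely $o(j)$.

*Step 1: the increment as a posterior variance.* Since $(1-\alpha)n\le\nu\le n$, Lemma 1c) applies uniformly in $k\le n$ and $x\in J$. By (12),

$$
g_x(n,k)\sim\alpha\nu^{\alpha-1}e^x,\qquad \partial_xg_x(n,k)\sim\alpha\nu^{\alpha-1}e^x . \tag{18}
$$

By (6),

$$
B^*(n,k)=(1-g^+)\{b(n+1,k+1)-b(n+1,k)\}+\alpha g^+,
$$

where $g^+=O(n^{\alpha-1})$. With moments taken under $\pi_{n+2,k}$, the difference in braces equals

$$
\alpha\,\frac{\mathbb E[\lambda_{\nu+2}\lambda_{\nu+2-\alpha}]}{\mathbb E[\lambda_{\nu+2}]}-\alpha\,\mathbb E[\lambda_{\nu+2}]=\alpha\,\frac{\mathrm{Var}(\lambda_{\nu+2})}{\mathbb E[\lambda_{\nu+2}]}+O(n^{\alpha-1}).
$$

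The density $d\pi_{n+2,k}/d\pi_{n,k}$ is proportional to $(1-g_x(n,k))(1-g_x(n+1,k))$, so it tends to $1$ uniformly. A variance is half the mean squared difference of two independent copies, and $\lambda_{\nu+2}(x)-\lambda_{\nu+2}(y)=(1+o(1))\nu^\alpha(e^x-e^y)$. Therefore, uniformly in $k$,

$$
B^*(n,k)=(1+o(1))\,\chi(n,k)+O(n^{\alpha-1}),\qquad \chi(n,k):=\alpha\nu^\alpha\,\frac{\mathrm{Var}_{n,k}(S)}{\mathbb E_{n,k}[S]} . \tag{19}
$$

From now on $k=K_n$, and we write $\chi_n=\chi(n,K_n)$ and $g_n=g(n,K_n)$. Almost surely $\nu/n\to1$ and $\mathbb E[S\mid\mathcal F_n]\to S$. Hence

$$
g_n\sim\alpha Sn^{\alpha-1},\qquad b(n,K_n)\sim\alpha K_n . \tag{20}
$$

*Step 2: moment bounds.* Let $\ell_n(x)=\log\{v_{n,K_n}(x)/V_{n,K_n}\}$, so that $\pi_n=e^{\ell_n}\pi$. Put $U_n(x)=r_n\{K_n-\lambda_\nu(x)\}$.

On $J$, the denominator in (11) is bounded away from $0$ and $\infty$, and $cn^\alpha\le\lambda'_\nu\le Cn^\alpha$. For $x$ and $x+r_nz$ in $J$, Taylor's formula gives

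$$
U_n(x)z-Cz^2-C\le\ell_n(x+r_nz)-\ell_n(x)\le U_n(x)z-cz^2+C . \tag{21}
$$

Given $X=x$, the exponential of the middle term is a likelihood ratio and has mean $1$. Taking $z=\pm1$ yields $\mathbb E[e^{|U_n(X)|}]\le C$.

Given $\mathcal F_n$, let $X'$ be drawn from $\pi_n$ independently of $X$, and set

$$
Z_n=(X'-X)/r_n,\qquad Y_n=\ell_n(X')-\ell_n(X).
$$

The variables $U_n(X')$ and $U_n(X)$ have the same law, and $|U_n(X')-U_n(X)|\ge c|Z_n|$. Together with (21), this shows that every moment of $Z_n$ and of $Y_n$ is bounded in $n$. The same is true of $\chi_n\le C\,\mathbb E[Z_n^2\mid\mathcal F_n]$ and, by (19), of $B^*(n,K_n)$.

*Step 3: growth of the relative entropy.* Let $I_n=\int\ell_n\,d\pi_n$ and $\xi_{n+1}=K_{n+1}-K_n$. Abbreviate $g_x=g_x(n,K_n)$, and let a subscript $n$ on a variance or covariance refer to $\pi_n$. By Bayes' rule, $d\pi_{n+1}/d\pi_n=1+u$, where

$$
u(x)=\eta\,(g_x-g_n),\qquad \eta=\frac{\xi_{n+1}-g_n}{g_n(1-g_n)} .
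$$

Given $\mathcal F_n$, the variable $\eta$ has mean $0$ and variance $1/\{g_n(1-g_n)\}$. Its $q$-th absolute moment is at most $Cg_n^{1-q}$ for $q\ge1$. By (18), $|g_x-g_y|\le Cg_n|x-y|$ and $g_nr_n^2\le C/n$. Step 2 therefore gives

$$
\mathbb E\int|u|^q\,d\pi_n\le C\,r_n^{q-2}/n,\qquad q\ge2 . \tag{22}
$$

We have the exact decomposition

$$
I_{n+1}-I_n=\int(1+u)\log(1+u)\,d\pi_n+\eta\,\mathrm{Cov}_n(g_X,\ell_n(X)).
$$

The first term lies between $0$ and $\int u^2d\pi_n$, so its square is at most $\int u^4d\pi_n$. The covariance is at most $Cg_nr_n\,\mathbb E[|Z_nY_n|\mid\mathcal F_n]$ in absolute value. Hence $\mathbb E[(I_{n+1}-I_n)^2]=O(1/n)$.

Next, $(1+u)\log(1+u)=u+u^2/2+O(|u|^3)$ and $\int u\,d\pi_n=0$. Using (18), we obtain

$$
\mathbb E[I_{n+1}-I_n\mid\mathcal F_n]=\frac{\mathrm{Var}_n(g_X)}{2g_n(1-g_n)}+\epsilon_n=(1+o(1))\frac{\chi_n}{2\nu}+\epsilon_n ,
$$

where $\sum\mathbb E|\epsilon_n|<\infty$ by (22) with $q=3$. The martingale part of $I_N$ is $o(\log N)$. Thus, almost surely,

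$$
2I_N=\sum_{n<N}(1+o(1))\frac{\chi_n}{n}+o(\log N). \tag{23}
$$

*Step 4: entropy and small intervals.* Let $m(r)=\pi([X-r,X+r])$. For each interval $A$ of a grid of mesh $r$, we have $\mathbb E[\mathbf 1\{X\in A\}/m(r)]\le1$. Summing over the grid, for $r\le1$ and any fixed $a>0$,

$$
\mathbb E\Big[\frac1{m(r)}\Big]\le\frac Cr,\qquad \mathbb E\Big[\frac1{m(r)}\int e^{-a(y-X)^2/r^2}\pi(dy)\Big]\le C_a .
$$

For the second bound, fix $y$ and note that the suprema of the Gaussian factor over the grid intervals have a bounded sum.

Take $N=2^j$. By the Borel–Cantelli lemma, almost surely for all large $j$,

$$
m(r_N)\ge r_N/j^2,\qquad \int e^{-a(y-X)^2/r_N^2}\,\pi(dy)\le j^2\,m(r_N). \tag{24}
$$

The second inequality implies $m(Lr_N)\le e^{aL^2}j^2m(r_N)$ for all $L>0$. By monotonicity of $m$, almost surely as $r\downarrow0$,

$$
-\log m(r)=O(\log(1/r)),\qquad \log m(Lr)-\log m(r)=o(\log(1/r))\quad\text{for every }L>0 . \tag{25}
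$$

Now $e^{-\ell_N(X)}=\int e^{\ell_N(y)-\ell_N(X)}\pi(dy)$. With $U=U_N(X)$, (21) gives

$$
e^{-|U|-2C}\,m(r_N)\le e^{-\ell_N(X)}\le e^{U^2/(2c)+C}\int e^{-c(y-X)^2/(2r_N^2)}\,\pi(dy).
$$

Both $U^2$ and $I_N-\ell_N(X)=\mathbb E[Y_N\mid\mathcal F_N,X]$ are bounded in $L^2$, so they are almost surely $o(j)$. By (24) with $a=c/2$, we get $I_N=-\log m(r_N)+o(\log N)$ along $N=2^j$.

This quantity is $O(\log N)$, and the terms $\chi_n$ are nonnegative. The factors $1+o(1)$ in (23) can therefore be dropped:

$$
\sum_{n<N}\frac{\chi_n}{n}=-2\log m(r_N)+o(\log N). \tag{26}
$$

By monotonicity and (25), this extends from powers of two to all $N$.

*Step 5: the second moment.* The computation below is a discrete counterpart of the evolution of the conditional variance in filtering and in the stochastic localization of Eldan [7]. Let $\bar S_n$ and $\sigma_n^2$ be the mean and variance of $S$ under $\pi_n$. The update in Step 3 gives

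$$
\sigma_{n+1}^2-\sigma_n^2=\eta\,\mathrm{Cov}_n\big((S-\bar S_n)^2,g_X\big)-\eta^2\,\mathrm{Cov}_n(S,g_X)^2 .
$$

The two covariances are bounded in absolute value by $Cg_nr_n^3\,\mathbb E[|Z_n|^3\mid\mathcal F_n]$ and $Cg_nr_n^2\,\mathbb E[Z_n^2\mid\mathcal F_n]$, respectively. Hence the increment has second moment $O(r_n^4/n)$.

By (18), $\mathrm{Cov}_n(S,g_X)=(1+o(1))\alpha\nu^{\alpha-1}\sigma_n^2$. So the conditional mean of the increment is $-(1+o(1))\sigma_n^2\chi_n/\nu$.

Put $\zeta_n=n^\alpha\sigma_n^2$. Almost surely $\zeta_n=(1+o(1))S\chi_n/\alpha$, and the martingale part of $\zeta_N$ is $o(\log N)$. Therefore

$$
\zeta_N=\frac S\alpha\sum_{n<N}\frac{(1+o(1))\,\alpha\chi_n-(1+o(1))\,\chi_n^2}{n}+o(\log N).
$$

Since $\zeta_N$ is bounded in $L^2$, it is $o(\log N)$ along powers of two. Using (26) and arguing as at the end of Step 4, we conclude that, for $p=1,2$ and all $N$,

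$$
\sum_{n<N}\frac{\chi_n^p}{n}=-2\alpha^{p-1}\log m(r_N)+o(\log N). \tag{27}
$$

*Step 6: passing to the black draws.* By (19) and Step 2, (27) also holds with $B_n:=B^*(n,K_n)$ in place of $\chi_n$. The martingale $\sum_n(\xi_{n+1}-g_n)B_n^p\,n^{-\alpha}$ converges, because its increments have second moment $O(n^{-1-\alpha})$. By (20),

$$
\sum_{n<N}\xi_{n+1}B_n^p\,n^{-\alpha}=-2\alpha^pS\log m(r_N)+o(\log N).
$$

The terms are nonnegative by Proposition 1, and $K_{n+1}\sim Sn^\alpha$. Hence

$$
\sum_{j=2}^{K_N}\frac{\Delta_j^p}{j}=-2\alpha^p\log m(r_N)+o(\log N).
$$

Finally, $K_N$ takes every positive integer value, $\log K_N\sim\alpha\log N$, and $K_N^{-1/2}\sim S^{-1/2}r_N$. By (25), we may replace $m(r_N)$ with $\mu([S-K_N^{-1/2},S+K_N^{-1/2}])$. This proves (8) when $\pi$ has compact support.

*Step 7: general $\pi$.* Fix $R$ with $\pi((-R,R))>0$. Split $V_{n,k}=V^{\rm in}_{n,k}+V^{\rm out}_{n,k}$ according to whether $|x|\le R+2$ or not. Let $\pi^{\rm in}$ be $\pi$ conditioned on $[-R-2,R+2]$.

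On the event $\{|X|<R\}$, the joint law of $X$ and $(K_n)_{n\ge1}$ under $\pi$ is a constant multiple of the one under $\pi^{\rm in}$. The masses of small intervals around $X$ also differ by a constant factor. It remains to compare the increments computed from $V$ with those computed from $V^{\rm in}$.

Suppose that $e^{-R}\le k/n^\alpha\le e^R$, as is eventually the case for $k=K_n$ on this event. By Lemma 1c), $k-\lambda_\nu\le-cn^\alpha$ on $[R+1,R+2]$ for large $n$. So

$$
v_{n,k}(R+2)/v_{n,k}(R+1)\le Ce^{-cn^\alpha}.
$$

By Lemma 1a), the same bound holds for all smaller $k$, and $K_n$ is stochastically increasing in $x$. Hence, for every $x\ge R+2$,

$$
\Pr{}_x[K_n=k]\le\Pr{}_{R+2}[K_n\le k]\le Ce^{-cn^\alpha}.
$$

The symmetric argument gives the same bound for $x\le-R-2$.

Under $\pi^{\rm in}$, the Borel–Cantelli lemma shows that $K_n$ eventually takes a value of probability at least $n^{-3}$. Thus $V^{\rm out}/V^{\rm in}\le Cn^3e^{-cn^\alpha}$ in the state $(n,K_n)$ for large $n$.

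One further draw cannot increase $V^{\rm out}$, by (1) and $\nu\ge1$. It multiplies $V^{\rm in}$ by at least $c/n$, by (18). Consequently $b(n,K_n)$ and $b(n+1,K_n+1)$ differ from their counterparts under $\pi^{\rm in}$ by factors $1+O(n^5e^{-cn^\alpha})$.

Those counterparts are $O(n^\alpha)$, so the two versions of $B^*(n,K_n)^p$ differ by $o(1)$. The sums in (8) then differ by $o(\log K)$. Hence (8) and (20) hold almost surely on $\{|X|<R\}$, and we let $R\to\infty$.

The limits (9) follow by dividing (8) by $\log K$ and expanding the square. $\square$
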